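\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\occ}{\operatorname{occ}}

\begin{document}

\title{\Large The Cost of Controlling False Sharing\\ in Resource Oblivious Matrix Transposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fork-join algorithm can transpose an $N$-entry matrix with $O(N)$ work without knowing the cache size $M$, the block size $B$, or the number of cores. If false sharing is ignored, a work-stealing execution with $S$ steals has $O(N/B+SM/B)$ misses whenever $B^2\le M\le N$. We determine what such a guarantee costs when false sharing is counted. Our lower bounds concern race-free algorithms that move the entries as indivisible items, and guarantees that cover every work-stealing execution.

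Let $1/\log N\le\delta\le1/2$. Among algorithms with polylogarithmic critical path length that meet the above bound to within a polylogarithmic factor whenever $B^{2+\delta}\le M\le N$, the least possible work is $\Theta(N\log(1/\delta))$. Thus linear work is possible for every fixed tall cache exponent above 2, while at the standard exponent 2 the work is $\Theta(N\log\log N)$. The same holds for bit reversal and for conversion from the bit interleaved layout to row major. In particular, the $O(N\log\log N)$ conversion algorithm of Cole and Ramachandran has optimal work, in this model, for its false sharing guarantee.

The lower bound counts misses that occur in an actual execution. It rests on a lemma on words: if a word has no long square subsequence, then the occurrences of a typical letter are clustered.
\end{abstract}

\section{Introduction}

We study the rearrangement of an array of $N$ items on a multicore. The cores share one memory, and each has its own cache, which holds $M$ words in blocks of $B$ words. An algorithm exposes parallelism by forking tasks, which idle cores steal. It is \emph{resource oblivious} if it uses neither $M$, nor $B$, nor the number of cores $p$.

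\head{False Sharing.}
A steal adds $O(M/B)$ ordinary cache misses to the cost of a sequential execution \cite{ABB02,CR17b}. It can also make two cores write to different words of one block, and then every such write may cause a miss. This is \emph{false sharing}, and the resulting misses are \emph{block misses}. Cole and Ramachandran \cite{CR11a,CR11b} showed how to control them obliviously. Their main design rule is that a task should share only $O(1)$ written blocks with the tasks parallel to it. With some restrictions on the use of variables, this gives $O(SB)$ block misses in any execution with $S$ steals. Under the standard \emph{tall cache} assumption $M\ge B^2$, that cost is absorbed by the $O(SM/B)$ ordinary misses. They obtained such guarantees with no asymptotic increase in work for scans, matrix multiplication, FFT and sorting \cite{CR11a,CR11b,CR17a}.

\head{Matrix Layouts.}
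One problem in \cite{CR11a} behaves differently. A matrix is easily converted from the row major (RM) layout to the bit interleaved (BI) layout, but for the inverse conversion that paper offers a choice. One algorithm leaves gaps in an intermediate array. It has linear work, but its analysis needs $M\ge B^3\log^2B$. The other shares $O(1)$ blocks per task, but performs $\Theta(N\log\log N)$ work. We ask whether this choice is forced, and what lies between the two algorithms.

\head{Our Contributions.}
We find the trade-off between the work and the tall cache exponent. The model is given in Section~\ref{sec:model}. Algorithms are resource oblivious, race-free fork-join programs that keep local variables on execution stacks and treat items as indivisible. An \emph{execution} is any work-stealing execution, with arbitrary core speeds, and \emph{misses} include block misses.

\begin{theorem}\label{thm:main}
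Let $N$ be a power of $4$ and let $1/\log N\le\delta\le1/2$. Consider transposing a $\sqrt N\times\sqrt N$ matrix stored in RM, converting such a matrix from BI to RM, or bit reversal.

(i) There is an algorithm with work $O(N\log\frac1\delta)$ and critical path length $O(\log N\log\frac1\delta)$ such that, whenever $B^{2+\delta}\le M\le N$, every execution with $S$ steals has $O(\frac NB\log\frac1\delta+S\frac MB)$ misses.

(ii) Fix $c\ge1$. Suppose an algorithm has critical path length at most $\log^cN$ and, whenever $B^{2+\delta}\le M\le N$, every execution with $S$ steals has at most $(\frac NB+S\frac MB)\log^cN$ misses. Then its work is $\Omega(N\log\frac1\delta)$.
\end{theorem}

The case $\delta=1/\log N$ is the standard tall cache, since then $B^\delta\le2$. Each part of the theorem comes from a more general result.

\smallskip
1. The algorithm (Section~\ref{sec:alg}) performs any permutation of the address bits. For fixed $\delta$ it has linear work. Under the priority work stealing (PWS) scheduler of \cite{CR11a} it then has $O(N/B)$ misses if $N\ge pM$ and $M\ge B^{2+\delta}$, which improves on the requirement $M\ge B^3\log^2B$.

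\smallskip
2. The lower bound (Section~\ref{sec:lower}) covers sequential cache misses as well as work. It shows that no algorithm for these three problems with critical path length $N^{o(1)}$ has $O(N/B+SM/B)$ misses for all $B^2\le M\le N$, whatever its work. It also shows that a guarantee of $O(SB)$ block misses costs $\Omega(N\log\log N)$ work if the critical path is polylogarithmic and the algorithm is cache efficient under some polynomial tall cache assumption. So BI to RM is harder than its inverse.

\head{Related Work.}
The linear work sequential algorithm for transposition is due to Frigo et al.\ \cite{FLPR99}. Sharma and Sen \cite{SS12} bound the block misses of transposition when $p$ is known and each core is assigned a large submatrix. Gu, Napier and Sun \cite{GNS21} sharpen cache bounds for work stealing, leaving false sharing aside. We know of no earlier lower bound on the work needed to control false sharing.

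The closest lower bounds are sequential. Brodal and Fagerberg \cite{BF03} and Silvestri \cite{Si08} showed that optimal cache-oblivious sorting and transposition, respectively, need a tall cache. Like them, we examine one computation under several choices of the cache parameters. Our bound applies in the range $M\ge B^2$, where the sequential problem has an optimal solution. We also use the indivisibility assumption of Aggarwal and Vitter \cite{AV88}, and Hong and Kung's partition of a computation by its misses \cite{HK81}. Our lemma on words builds on an argument of Beame and Huynh-Ngoc \cite{BH08}, as explained in Section~\ref{sec:words}.

\section{Computation Model}\label{sec:model}

We use the framework of \cite{CR11a,CR11b}. For each $N$, an algorithm is a series-parallel dag, built from single nodes by sequencing and by binary fork-join. Each fork has a left and a right \emph{task}. Two nodes are \emph{parallel} if no path connects them; they then lie in the two tasks of a unique fork, which \emph{separates} them. The \emph{work} $W$ is the number of nodes, and the \emph{critical path length} $T_\infty$ is the largest number of nodes on a path. Logarithms are to base 2.

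A node takes constant time and accesses at most two words. The only operation on an item is a \emph{move}, which copies it from one word to another. The dag, and the variables accessed at each node, do not depend on the values of the items, on the schedule, or on $p$, $M$ and $B$. Variables other than the input are written before they are read. The algorithm is \emph{race-free}: if two nodes access the same variable and one writes it, they are not parallel.

\head{Executions.}
At a fork, a core puts the right task at the bottom of its queue and runs the left task. An idle core may steal the task at the top of a queue. Of two cores that meet at a join, the later one continues. An \emph{execution} is any run obeying these rules, with any number of cores, any choice of steals and any relative speeds. The \emph{sequential execution} is the one without steals.

\head{Memory.}
We regard the variables declared at one node as a single array of consecutive words. An array is either global, or is kept on an execution stack until the subcomputation declaring it ends. The input and output are distinct global arrays. Each stolen task starts a new stack. Global arrays and stacks begin at block boundaries and have no blocks in common. Space is unlimited.

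\subsection{Cache Misses and Block Misses}

We take $M$ to be a multiple of $B$, and assume optimal replacement. A write to a block invalidates its copies in all other caches. A \emph{miss} is an access to a block of which the core has no valid copy. It is a \emph{block miss} if the latest write to the block was made by another core, at a node parallel to the current one. The number of misses in the sequential execution is $Q(N,M,B)$. We count misses throughout. Charging also for the time spent waiting for a block, as in \cite{CR11a}, leaves the lower bounds valid.

\subsection{Bit Permutations}

Give each of $N=2^m$ items an $m$-bit name. A \emph{layout} is an ordering of the $m$ bits; an item is stored at the address formed by listing its bits in that order, least significant first. A \emph{bit permutation} converts one layout to another. For a matrix, RM lists the column bits and then the row bits, and BI alternates them.

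For $\ell$ a power of 2, an \emph{$\ell$-interval} is a set of integers of the form $[j\ell,(j+1)\ell)$.

\begin{definition}\label{def:scatter}
Let $N$ be a power of $4$. A permutation of $N$ items is \emph{scattering} if, for every power of four $r\le\sqrt N$, each $r$-interval of the input sends at most $\sqrt r$ items to each $\sqrt N$-interval of the output.
\end{definition}

BI to RM is scattering, since the input interval is a $\sqrt r\times\sqrt r$ submatrix and the output interval is a row. For transposition and bit reversal the two intervals have at most one item in common.

\section{An Algorithm for Bit Permutations}\label{sec:alg}

A \emph{pass} is a complete binary tree of forks with $N$ leaves, followed by the matching joins. Each leaf moves one item from a source array to a destination array. A pass is a BP computation in the sense of \cite{CR11a}. It \emph{follows} a layout $\sigma$ if its $j$th leaf moves the item whose address in $\sigma$ is $j$.

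A pass that follows its destination layout writes consecutive words, and so has little false sharing. Its reads are cache efficient if no bit more than doubles its position. We use such passes to approach the output layout $\sigma^*$, starting from the input layout $\sigma_0$. Given $\sigma_{h-1}$, we fill positions $a=1,\dots,m$ of $\sigma_h$ in turn, as follows.
\begin{itemize}
\item If $a$ is even and the bit in position $a/2$ of $\sigma_{h-1}$ is still unplaced, place it. We call this bit \emph{forced}.
\item Otherwise place the first unplaced bit of $\sigma^*$. We call this bit \emph{free}.
\end{itemize}

\begin{lemma}\label{lem:layouts}
For $h\ge1$ and $a\le m$, the first $a$ bits of $\sigma_h$ include the first $\lfloor a/2\rfloor$ bits of $\sigma_{h-1}$ and the first $a-\lfloor a/2^h\rfloor$ bits of $\sigma^*$.
\end{lemma}
\begin{proof}
The first claim holds by construction. After $j$ free placements, the first $j$ bits of $\sigma^*$ have all been placed. So for the second claim it suffices to show that the forced positions of $\sigma_h$ are multiples of $2^h$. This holds for $h=1$.

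Let $z$ be a free bit in position $a$ of $\sigma_h$. The bits preceding $z$ in $\sigma^*$ precede it in $\sigma_h$, so $z$ is among the first $a$ bits of $\sigma^*$. In $\sigma_{h+1}$ it could be forced only at position $2a$, but the $a$ odd positions before that are free, so $z$ has already been placed. Thus a forced bit of $\sigma_{h+1}$ was forced in $\sigma_h$, at half the position, and the claim follows by induction.
\end{proof}

\head{The Algorithm.}
Let $k=\lceil\log(1/\delta)\rceil+2$ and $\epsilon=2^{-k}\le\delta/4$. For $h=1,\dots,k$, pass $h$ follows $\sigma_h$ and copies the items from layout $\sigma_{h-1}$ to a new global array with layout $\sigma_h$. A last pass follows $\sigma_k$ and copies the items to the output.

A task with $r=2^a$ leaves handles the items obtained by varying the first $a$ bits of the layout being followed. If these include the first $j$ bits of another layout, the items occupy at most $2^{a-j}$ runs of consecutive words in that layout. By Lemma~\ref{lem:layouts}, in every pass,
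\begin{equation}\label{eq:runs}
\text{a task with $r$ leaves reads at most $\sqrt{2r}$ runs and writes at most $r^\epsilon$ runs.}
\end{equation}
Table~\ref{tab} compares the algorithm with those of \cite{CR11a}.

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c||c|c|}
\hline
{\bf Algorithm} & $f(r)$ & $L(r)$ & $W$ & $T_\infty$\\ \hline\hline
Direct BI to RM \cite{CR11a} & $\sqrt r$ & $\sqrt r$ & $O(N)$ & $O(\log N)$\\ \hline
BI-RM (gap RM) \cite{CR11a} & $\sqrt r$ & $\min\{\sqrt r,B\log^2B\}$ & $O(N)$ & $O(\log N)$\\ \hline
BI-RM for FFT \cite{CR11a} & $\sqrt r$ & $1$ & $O(N\log\log N)$ & $O(\log N)$\\ \hline\hline
Any bit permutation (new) & $\sqrt r$ & $r^{\delta/4}$ & $O(N\log\frac1\delta)$ & $O(\log N\log\frac1\delta)$\\ \hline
\end{tabular}
\caption{Conversion algorithms, in the notation of \cite{CR11a}. A task of size $r$ touches $O(r/B+f(r))$ blocks and shares $O(L(r))$ written blocks with parallel tasks.}
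\label{tab}
\end{table}

\begin{lemma}\label{lem:pass}
If $B^2\le M\le N$, a pass that undergoes $S$ steals has $O(N/B+SM/B+SB^{1+\delta})$ misses.
\end{lemma}
\begin{proof}
We may assume that $B$, and hence $M/B$, exceeds a large constant, since otherwise there are only $O(N/B)$ accesses. Steals are made from the top of a queue, so they cut the sequence of leaves into $S+1$ \emph{stretches}, each executed in order by one core. Every stretch but the first is a prefix of a stolen task.

A node has $O(1)$ local variables, and a core can keep the top $O(1)$ blocks of its current stack in cache. Each steal causes $O(1)$ accesses to another core's stack and $O(1)$ changes of stack. So the stacks account for $O(N/B+S)$ misses.

Let $r_1$ be the largest power of 2 not exceeding $\eta M$, for a small constant $\eta$. By \eqref{eq:runs}, a task with $r_1$ leaves touches $O(r_1/B+\sqrt{r_1})$ blocks of the two arrays. As $\sqrt M\le M/B$, these fit in half the cache. Cutting these tasks at the ends of stretches gives at most $N/r_1+S$ pieces. Apart from invalidations, the arrays therefore account for $O(N/B+SM/B)$ misses.

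The source is only read. An invalidation can cause a further miss only on a destination block written by two stretches. Such a block is accessed at most $B$ times in the pass. It is written both inside and outside some stolen task, so it contains an end of one of that task's runs. By \eqref{eq:runs}, these blocks cost at most $2B\sum r^\epsilon$ misses, where the sum is over the stolen tasks and $r$ is the number of leaves. The tasks with $r\le B^4$ contribute at most $SB^\delta$ to the sum. There are $N/r$ tasks with $r$ leaves and $\epsilon\le1/4$, so the larger tasks contribute $O(N/B^3)$.
\end{proof}

Summing over the $k+1$ passes proves Theorem~\ref{thm:main}(i). When $\delta=1/\log N$, the condition $M\ge B^2$ suffices.

\begin{corollary}
Let $\delta$ be fixed, $M\ge B^{2+\delta}$ and $N\ge pM$. Under PWS the algorithm has $O(N/B)$ misses.
\end{corollary}
\begin{proof}
In a pass, PWS steals at most $p-1$ tasks of each size \cite[Observation 4.3]{CR11a}. We repeat the count above. Since $S=O(N/B+p\log B)$, the stacks cost $O(N/B)$ misses. The first piece of each task with $r_1$ leaves costs $O(M/B)$. Any other piece lies in a stolen task with $r<r_1$ leaves and costs $O(r/B+\sqrt r)$, and these costs sum to $O(pM/B)$. Finally, the stolen tasks with $r\le B^4$ contribute $O(pB^\delta)$ to $\sum r^\epsilon$. The total is $O(N/B+pM/B)=O(N/B)$.
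\end{proof}

\section{The Lower Bound}\label{sec:lower}

Fix an integer $\gamma\ge2$. Let $\Gamma$ be a tall cache function: $\Gamma(B)$ is a multiple of $B$, and $B^2\le\Gamma(B)\le B^\gamma$. Constants in this section may depend on $\gamma$.

\begin{definition}\label{def:eff}
Let $\Lambda\ge\log N$ be an integer. An algorithm is \emph{$\Lambda$-efficient} if $T_\infty\le\Lambda$ and the following hold for every power of two $B\ge2$ with $B^\gamma\le N$, and $M=\Gamma(B)$.

(i) $Q(N,M,B)\le\Lambda N/B$.

(ii) Every execution with $S$ steals has at most $\Lambda B(S+N/M)$ block misses.
\end{definition}

\begin{theorem}\label{thm:lower}
A $\Lambda$-efficient algorithm for a scattering permutation satisfies
\[
W=\Omega\Big(N\log\frac{\log N}{\log\Lambda}\Big),\qquad\text{and}\qquad
Q(N,M,B)=\Omega\Big(\frac NB\log\frac{\log N}{\log(\Lambda M)}\Big)\quad\text{for all $B\le M\le N$.}
\]
\end{theorem}

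The idea is that one move can only spread a group of items by a bounded power. By cache efficiency, the items in a block of size $B$ are mostly read within a few time intervals of length $B^\gamma$. If false sharing is low for blocks of size $B^\gamma$, the items moved in such an interval are mostly written to a few of these larger blocks. So after $k$ moves the group mostly lies in a few blocks of size $B^{\gamma^k}$, whereas a scattering permutation must spread it over many blocks of size $\sqrt N$.

The second step is the hard one. Two tasks can share many blocks and still cause few transfers of each, because they write these blocks in different orders. Section~\ref{sec:words} shows that no choice of orders avoids the cost. Sections~\ref{sec:windows} and~\ref{sec:misses} apply this to a single move, and Section~\ref{sec:proofs} completes the proof.

\subsection{Words without Long Squares}\label{sec:words}

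We consider words with positions $0,\dots,n-1$, each of which holds a letter or is blank. A \emph{square of order $F$} is a sequence of nonblank positions $x_1<\dots<x_F<y_1<\dots<y_F$ such that $x_j$ and $y_j$ hold the same letter for every $j$. Later the letters will stand for blocks, and a square will yield writes that two cores can perform in alternation.

\begin{lemma}\label{lem:words}
Let $\lambda\ge90$, and let $B$ be a power of $2$ with $B\le n\le2^\lambda$. Suppose a word of length $n$ has at most $\lambda n/B$ distinct letters, each occurring at most $B$ times, and has no square of order greater than $\lambda B$. Then we can give each $B$-interval a list of at most
\[
E_0=2^{O(\log\lambda+\sqrt{\log B\log\lambda})}
\]
letters, so that all but $n/\lambda$ nonblank positions hold a letter on the list of their $B$-interval.
\end{lemma}

Beame and Huynh-Ngoc \cite{BH08} (see also \cite{BBH09}) showed that among three permutations of $R$ letters, some two have a common subsequence of length $R^{1/3}$. Extending Seidenberg's proof \cite{Se59} of the Erd\H{o}s--Szekeres theorem, they label each letter with three subsequence lengths and note that the labels are distinct. We use the same labels. However, if every letter occurs $j$ times the bound does not grow to $jR^{1/3}$: words that cycle through the alphabet at very different rates, as in Bukh and Ma \cite{BM14}, have common subsequences of length only $O(j)$. The choice of a common scale and the count of flat pairs below deal with the repetitions.

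\begin{proof}
Let $F=\lambda B$, and let $G$ be the power of 2 in $[\lambda^{13},2\lambda^{13})$. Put
\[
g=7+\big\lceil\sqrt{\log B/\log G}\,\big\rceil,\qquad s=G^g,\qquad t=6+\lceil\log B/\log s\rceil .
\]
Then $t\le g$, so $G^t\le s$. Also $t\le\lambda$ and $s^6B\le s^t<s^7B$.

The list of a $B$-interval consists of the letters that occur more than $B/G$ times in the $s^t$-interval containing it. There are at most $E_0=s^8$ such letters, and $E_0$ satisfies the stated bound. Let $\occ_\ell(x)$ be the number of occurrences of the letter at $x$ in the $\ell$-interval containing $x$. Call a nonblank position $x$ \emph{thin} if $\occ_{s^t}(x)\le B/G$. We must show that at most $n/\lambda$ positions are thin.

\head{Choosing a Scale.}
A thin position has $\occ_1(x)=1$ and $\occ_{s^t}(x)<s^{t-1}\le(s/G)^t$. Hence for some $i$ with $0\le i<t$,
\[
\occ_{s^i}(x)\ge(s/G)^i\qquad\text{and}\qquad\occ_{s^{i+1}}(x)<(s/G)^{i+1}.
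\]
Fix $i$, and let $X$ be the set of thin positions with this property. It suffices to show that $|X|\le n/\lambda^2$. Write $\ell=s^i$ and $\alpha=(s/G)^i$, so that $\ell/\alpha\le s$. We call the $\ell$-intervals \emph{cells} and the $s\ell$-intervals \emph{groups}. Two cells \emph{match} if some letter occurs at least $\alpha$ times in each.

Call a $2^j$-interval \emph{large} if $2^j>s^t$ and both its halves meet $[0,n)$. The large intervals are the branching nodes of a binary tree with $\lceil n/s^t\rceil$ leaves. So there are at most $n/s^t$ of them, and each position lies in at most $\log n\le\lambda$ of them.

For a large interval $v$, number the cells in each half from left to right, starting at 1. Let $\phi_v(a,b)$ be the length of the longest sequence of matching pairs, strictly increasing in both coordinates, that uses the first $a$ cells of the left half and the first $b$ cells of the right half. The function $\phi_v$ is nondecreasing in each argument. Such a sequence gives a square of $\alpha$ times its length, so $\phi_v\le F/\alpha$. Moreover,
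\begin{equation}\label{eq:match}
\phi_v(a,b)>\phi_v(a-1,b-1)\qquad\text{if cells $a$ and $b$ match.}
\end{equation}

\head{Near Pairs and Flat Pairs.}
Consider an ordered pair $(x,y)\in X^2$ of positions with the same letter. It is \emph{near} if $x$ and $y$ lie in one $s^t$-interval, which includes the case $x=y$. As $x$ is thin, there are at most $nB/G$ near pairs.

Otherwise $x$ and $y$ lie in different halves of a unique large interval $v$, and their cells match. Let $\phi(x,y)$ be the value of $\phi_v$ at these two cells. Suppose $x$ is in cell $a$ of the left half, $y$ is in cell $b$ of the right half, and the group of $y$ consists of cells $b_0+1,\dots,b_0+s$. We call $(x,y)$ \emph{flat} if
\[
\phi_v(a,b_0)=\phi_v(a,b_0+s).
\]
If $x$ is in the right half, we use the same definition with the two arguments of $\phi_v$ exchanged.

To count the flat pairs, fix $v$ and the group of $y$, say in the right half. By flatness and \eqref{eq:match},
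\[
\phi_v(a,b_0)=\phi_v(a,b)>\phi_v(a-1,b-1)\ge\phi_v(a-1,b_0).
\]
So $\phi_v(\cdot,b_0)$ increases at $a$, which holds for at most $F/\alpha$ values of $a$. This leaves at most $\ell F/\alpha$ choices for $x$. Given $x$ there are fewer than $\alpha s/G$ choices for $y$, because $\occ_{s\ell}(y)<\alpha s/G$. We get at most $s\ell F/G$ pairs. If a large interval exists then $n>s\ell$, so there are at most $2n/(s\ell)$ groups, each with at most $\lambda$ choices of $v$. Hence there are at most $2\lambda nF/G$ flat pairs, and at most $3\lambda^2nB/G$ pairs are near or flat.

\head{Triples.}
Now consider the ordered triples in $X^3$ whose three positions hold the same letter. By convexity there are at least $|X|^3/(\lambda n/B)^2$ of them. Call a triple \emph{good} if none of its six ordered pairs is near or flat. Each letter occurs at most $B$ times, so at most $18\lambda^2nB^2/G$ triples are not good.

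The positions of a good triple lie in three different $s^t$-intervals. We can therefore name them $x,y,z$ so that, for some large intervals $u$ and $v$, position $x$ is in the left half of $u$, position $y$ is in the right half of $u$, and $u$ and $z$ are in different halves of $v$. Fix $u$ and $v$. Give the triple the label
\[
\big(\phi(x,y),\ \phi(x,z),\ \phi(y,z)\big).
\]
The label depends only on the three cells, and takes at most $(F/\alpha)^3$ values.

We claim that the good triples with a given label occupy at most $12s^2$ triples of cells. First, any two of these cell triples agree in some coordinate. If not, one of them is strictly earlier than the other in two coordinates, and by \eqref{eq:match} the corresponding entries of their labels differ.

Second, the label and any one cell leave at most $2s$ choices for each of the other two cells. For instance, suppose $x$ is in cell $a$. The values $b$ at which $\phi_u(a,b)$ equals the first entry of the label form an interval $[b_1,b_2]$, which contains the cell of $y$. Since $(x,y)$ is not flat, this interval does not contain $[b_0,b_0+s]$. So the cell of $y$ is among the first $s$ or the last $s$ elements of $[b_1,b_2]$. The other five ordered pairs are handled in the same way. Comparing every cell triple with one fixed cell triple now gives the bound $3(2s)^2$, as claimed.

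Thus $u$ and $v$ account for at most $6\cdot12s^2(F/\alpha)^3\ell^3\le72s^5F^3$ good ordered triples. There are at most $\lambda n/s^t\le\lambda n/(s^6B)$ choices of $u$ and $v$, so there are at most $72\lambda^4nB^2/s$ good triples. As $s\ge G$,
\[
|X|^3\le\Big(\frac{\lambda n}B\Big)^2\cdot\frac{90\lambda^4nB^2}G\le\frac{n^3}{\lambda^6}.\qedhere
\]
\end{proof}

\subsection{Windows}\label{sec:windows}

Fix a $\Lambda$-efficient algorithm. We may assume that $N$ is large and $\Lambda\le N$, since otherwise Theorem~\ref{thm:lower} follows from $W\ge N$ and $Q\ge N/B$.

In the sequential execution, trace each output item back to the input: take the last move into its output word, then the last earlier move into the source of that move, and so on. From now on, \emph{move} means one of these moves. The \emph{successor} of a move is the next move of the same item, if there is one. By race-freedom the moves of an item lie on a path, so there are at most $\Lambda$ of them. Number all the moves consecutively from 0, in sequential order, and call these numbers \emph{times}. They are less than $n=\Lambda N$, and they do not depend on $M$ or $B$.

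Until the end of Section~\ref{sec:misses}, fix a power of two $B\ge2$ with $B^\gamma\le N$, and let $M=\Gamma(B)$. Cut the sequential execution into \emph{windows}, ending a window after the first node at which it has at least $M/B$ misses or $M$ moves. A window touches at most $2M/B+1\le3M/B$ blocks. By Definition~\ref{def:eff}(i), the number $K$ of windows satisfies
\begin{equation}\label{eq:K}
K\le3\Lambda N/M.
\end{equation}

Before a move $y$, its item \emph{waits} in the source word of $y$. The wait begins at the previous move of the item, or before the first window if there is none. The \emph{delay} of $y$ is the number of windows that begin during this wait and touch the block containing that word.

\begin{lemma}\label{lem:delay}
At most $9N/\Lambda^2$ moves have delay greater than $\Lambda^3$.
\end{lemma}
\begin{proof}
When a window begins, at most $3M$ items are waiting in the blocks that it touches. So the delays sum to at most $3MK\le9\Lambda N$.
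\end{proof}

\subsection{From Squares to Block Misses}\label{sec:misses}

A move \emph{survives} if it has no successor in its own window. The word that it writes is still allocated, and still holds its item, when the window ends. We will give each surviving move a letter that records the block written. Some care is needed, because a steal can change the alignment of an array on a stack.

A fork \emph{spans} a point of the sequential execution if the fork comes before the point and its join comes after. The forks spanning a point are nested, so there are at most $\Lambda$ of them. Likewise, at most $\Lambda$ arrays are on the stack at any point. Call an execution \emph{standard} if it steals the right task of every fork that spans the end of a window.

The offset of a local array within its stack is determined by which of the tasks enclosing its declaration are stolen. If the array is allocated at the end of a window, the forks of all these tasks span that point. So the array has the same offset in every standard execution, and is divided into blocks in the same way. This is also true of a global array. We call the parts the \emph{standard blocks} of the array.

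The \emph{depth} of a node is the largest number of nodes on a path ending there. We form a word $w$ of length $n$. At the time of each surviving move, it holds the letter
\[
(\text{window of the move},\ \text{array written},\ \text{standard block written},\ \text{depth of the move}),
\]
and all other positions are blank. Two moves with the same letter are parallel, because they have equal depth.

The surviving moves of a window write distinct words, so each letter occurs at most $B$ times. A window touches at most $3M/B$ blocks of the sequential execution. Each of these meets at most $\Lambda$ arrays that are allocated at the end of the window, and at most two standard blocks of each such array. There are at most $\Lambda$ depths. By \eqref{eq:K}, the number of letters is at most $18\Lambda^3N/B$.

Any square in $w$ lies within one window: $x_1$ and $y_1$ share a window, so do $x_F$ and $y_F$, and $x_1\le x_F<y_1$. Let $F_U$ be the largest order of a square in window $U$, or 0 if there is none.

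\begin{lemma}\label{lem:squares}
$\sum_UF_U\le7\Lambda^4BN/M$.
\end{lemma}
\begin{proof}
In each window $U$ with $F_U>0$, choose a square of order $F_U$ and mark the point just after the last move of its first half. The moves $x_j$ and $y_j$ of this square are parallel, and the fork separating them spans the marked point. So one fork $v_U$ separates at least $F_U/\Lambda$ of these pairs.

Let $V$ be the set of forks that span a marked point or the end of a window. Then $|V|\le2\Lambda K$. We construct an execution in which the right task of each fork in $V$ is stolen at once by a new core, and nothing else is stolen. Any fork enclosing a member of $V$ is in $V$. Hence each of these tasks is alone in its queue when it is stolen, and the steal is legal.

It remains to choose the timing. Start from the sequential order. In window $U$, the nodes belonging to the left task of $v_U$ are immediately followed by those belonging to its right task. Interleave these two sequences, keeping the order within each, so that $y_j$ comes immediately after $x_j$ for every pair separated by $v_U$. This is possible because both the $x_j$ and the $y_j$ are increasing. Do this in every window. Only pairs of nodes separated by a fork in $V$ have changed order. So the new order respects the dag, and at every fork outside $V$ the left task still ends before the right task begins. The cores can therefore execute the nodes in this order.

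This execution is standard, so $x_j$ and $y_j$ write the same block. If $v_U$ separates them they are executed by different cores, and $y_j$ has a block miss. By Definition~\ref{def:eff}(ii) and \eqref{eq:K},
\[
\sum_UF_U/\Lambda\le\Lambda B(2\Lambda K+N/M)\le7\Lambda^3BN/M.\qedhere
\]
\end{proof}

We can now show that the approximate time of a move nearly determines the approximate time of its successor.

\begin{lemma}\label{lem:step}
There is a bound $E=2^{O(\sqrt{\log N\log\Lambda})}$, independent of $B$, with the following property. Each $B$-interval of the input, and each $B$-interval of time, can be given a list of at most $E$ entries. Each entry is a $B^\gamma$-interval of time or a $B^\gamma$-interval of the output, and the following hold.

(i) For all but $N/\Lambda$ items, the first move lies in an entry listed for the item's input interval.

(ii) For all but $N/\Lambda$ moves $x$, an entry listed for the time interval of $x$ contains the successor of $x$ or, if there is no successor, the output position written by $x$.
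\end{lemma}
\begin{proof}
A window has at most $M\le B^\gamma$ moves, so it meets at most two $B^\gamma$-intervals of time.

(i) List the time intervals that meet the first $\Lambda^3$ windows touching the input block. This covers every first move with delay at most $\Lambda^3$, and Lemma~\ref{lem:delay} bounds the others.

(ii) Let $\lambda=\Lambda^6$. In $w$, blank out every window with $F_U>\lambda B$. By Lemma~\ref{lem:squares} this removes at most $7N/\Lambda^2$ moves. The remaining word satisfies the hypotheses of Lemma~\ref{lem:words}. We obtain at most $E_0$ letters for each $B$-interval $I$ of time, and these cover all but $n/\lambda=N/\Lambda^5$ of the remaining surviving moves.

We build the list of $I$ as follows. First include the $B^\gamma$-interval containing $I$, and the next one. These contain the successor of any move in $I$ that does not survive. Next take each of the $E_0$ letters. It specifies a window $U$ and a standard block, and this standard block lies in at most two blocks of the sequential execution. For each of the two, include the time intervals that meet the first $\Lambda^3$ windows after $U$ touching that block. These contain the successor of any move with this letter, provided the successor has delay at most $\Lambda^3$. If the standard block belongs to the output, also include the output interval containing it.

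The list has at most $E=2+(4\Lambda^3+1)E_0$ entries, where we bound $E_0$ using $B\le N$. By Lemma~\ref{lem:delay}, the number of moves not covered is at most $7N/\Lambda^2+N/\Lambda^5+9N/\Lambda^2\le N/\Lambda$.
\end{proof}

\subsection{Bounds on Work and Cache Misses}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix cache parameters $B_*\le M_*\le N$, and let
\[
Q_*=Q(N,M_*,B_*),\qquad\rho=\frac{\log N}{\log(\Lambda M_*)}\le\log N.
\]
We may assume that $\rho$ exceeds a large constant.

Cut the sequential execution into \emph{epochs}, ending an epoch as soon as it has at least $M_*/B_*$ misses with these parameters. There are at most $Q_*B_*/M_*+1$ epochs, and each touches at most $3M_*$ words. If an item is moved in an epoch, its first move there reads a word that held the item when the epoch began. So an epoch moves at most $3M_*$ items and has at most $3\Lambda M_*$ moves.

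Let $k=\lfloor\frac14\log_\gamma\rho\rfloor-2$. We claim that at least half the items are moved in more than $k$ epochs. The claim gives
\[
W\ge kN/2\qquad\text{and}\qquad3Q_*B_*+3M_*\ge kN/2.
\]
The second inequality is the bound on $Q$. The first, with $M_*=B_*=2$, is the bound on $W$.

Suppose the claim is false. Let $B_0$ be the largest power of 4 with $\log B_0\le\rho^{-1/4}\log N$, and let $B_{j+1}=B_j^\gamma$. Then
\[
B_0\ge3N^{1/\rho}=3\Lambda M_*\qquad\text{and}\qquad B_{k+1}\le\sqrt N .
\]
Apply Lemma~\ref{lem:step}(i) with $B=B_0$, and Lemma~\ref{lem:step}(ii) with $B=B_1,\dots,B_k$. Discard each item that is an exception, or has a move that is an exception, in one of these applications. This discards at most $(k+1)N/\Lambda\le N/4$ items. Discard also the items moved in more than $k$ epochs. At least $N/4$ items remain.

Consider a remaining item from a given $B_0$-interval of the input, and suppose it is moved in $h\le k$ epochs. Let $y_j$ and $x_j$ be its first and last moves in the $j$th of these epochs. Then $y_1$ is its first move, $y_{j+1}$ is the successor of $x_j$, and $x_h$ writes its output position. We follow the item through the lists.
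\begin{itemize}
\item There are at most $E$ possibilities for the $B_1$-interval of $y_1$.
\item Given the $B_j$-interval of $y_j$, there are at most two for the $B_j$-interval of $x_j$, because an epoch has at most $B_0$ moves.
\item Given the $B_j$-interval of $x_j$, there are at most $E$ for the $B_{j+1}$-interval of $y_{j+1}$ or, when $j=h$, for the $B_{h+1}$-interval of the output position.
\end{itemize}
Summing over $h$, the remaining items of the input interval end in at most $(2E)^{k+1}$ output intervals, each of which lies within a $\sqrt N$-interval. The permutation is scattering, so there are at most $(2E)^{k+1}\sqrt{B_0}$ such items. There are $N/B_0$ input intervals, and hence
\[
\sqrt{B_0}\le4(2E)^{k+1}.
\]
The logarithm of the left side is $\Omega(\rho^{-1/4}\log N)$. As $\log\Lambda\le(\log N)/\rho$, the logarithm of the right side is $O(\rho^{-1/2}\log\rho\,\log N)$. For large $\rho$ this is a contradiction.
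\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $\gamma=3$ and $\Gamma(B)=B\lceil B^{1+\delta}\rceil$. For $B^3\le N$ and $M=\Gamma(B)$,
\begin{equation}\label{eq:convert}
\frac NB+S\frac MB=\frac M{B^2}\cdot B\Big(S+\frac NM\Big),
\end{equation}
and $M/B^2\le2N^\delta$. So the algorithm is $\Lambda$-efficient with $\Lambda=\lceil2N^\delta\log^cN\rceil$; condition (i) is the case $S=0$. Since $\delta\ge1/\log N$,
\[
\frac{\log\Lambda}{\log N}=O\Big(\delta+\frac{\log\log N}{\log N}\Big)=O(\sqrt\delta).
\]
Theorem~\ref{thm:lower} gives the result when $\delta$ is below a suitable constant, and $W\ge N$ gives it otherwise.
\end{proof}

\begin{corollary}\label{cor:lower}
Consider algorithms for a scattering permutation.

(i) Let $\Gamma(B)=B^{2+o(1)}$ be a tall cache function. No algorithm with $T_\infty=N^{o(1)}$ has $O(N/B+SM/B)$ misses in every execution whenever $\Gamma(B)\le M\le N$.

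(ii) Fix $c\ge1$. Suppose that $T_\infty\le\log^cN$, and that whenever $M=B^\gamma\le N$ we have $Q(N,M,B)\le\frac NB\log^cN$ and at most $SB\log^cN$ block misses in every execution. Then $W=\Omega(N\log\log N)$, and $Q(N,M,B)=\Omega(\frac NB\log\log_MN)$ for all $2\le B\le M\le N$.
\end{corollary}
\begin{proof}
(i) By \eqref{eq:convert}, such an algorithm is $\Lambda$-efficient with $\Lambda=N^{o(1)}$. Theorem~\ref{thm:lower} gives $Q(N,\Gamma(2),2)=\omega(N)$, which contradicts the assumed bound for $S=0$.

(ii) Apply Theorem~\ref{thm:lower} with $\Gamma(B)=B^\gamma$ and $\Lambda=\lceil\log^cN\rceil$. The factor $\log(\log N/\log(\Lambda M))$ is at least $\log\log_MN-1$ if $M\ge\Lambda$, and is $\Omega(\log\log N)$ otherwise. Also $Q\ge N/B$.
\end{proof}

The algorithm BI-RM for FFT satisfies the hypotheses of part (ii), by the analyses in \cite{CR11a,CR11b}. Its $O(N\log\log N)$ work is therefore optimal among such algorithms.

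\section{Discussion}

\subsection{Two Cores}

The execution in Lemma~\ref{lem:squares} uses many cores, in order to overcome the term $N/M$ in Definition~\ref{def:eff}(ii). If the guarantee is $\Lambda BS$ block misses, as in Corollary~\ref{cor:lower}(ii), it is enough to assume it for two cores.

To see this, define the letters using the blocks of the sequential execution, and treat each window $U$ separately. One core runs alone up to the fork $v_U$ and pauses. The other steals and completes each earlier task in the queue, and then steals the right task of $v_U$, making at most $\Lambda$ steals. An array written by both tasks of $v_U$ was allocated before any steal, so it has its sequential alignment. Interleaving the two tasks as before gives $F_U/\Lambda\le\Lambda^2B$. With \eqref{eq:K} this implies Lemma~\ref{lem:squares}, and the rest of the proof is unchanged.

\subsection{The Role of the Assumptions}

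The lower bound combines four requirements: a short critical path, low false sharing, sequential cache efficiency, and ignorance of $B$. Linear work suffices for transposition if any one is dropped. The recursive algorithm of \cite{FLPR99} gives up only the first when run without forks, and only the second when run with them. A single pass that follows the output layout gives up only the third.

If $B$ is a known power of 2, one pass can follow a layout that begins with the first $\log B$ bits of the output layout and continues with those not yet used among the first $\log B$ bits of the input layout. Each task then shares at most one output block, and the pass is cache efficient when $M/B^2$ is at least a suitable constant.

\section{Conclusion}

For resource oblivious algorithms with polylogarithmic critical path length and indivisible items, worst-case false sharing makes 2 a threshold for the tall cache exponent. Transposition, bit reversal and BI to RM conversion take linear work at every fixed exponent above it, and $\Theta(N\log\log N)$ work at the threshold.

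Two questions remain. Our proof chooses the steals and the speeds of the cores, so it does not bound the expected cost under randomized work stealing, or the cost under PWS. It also does not cover algorithms that encode the items or compute on them.

\end{document}
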